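# Semiparametric Gaussian copula models: A short proof of rank-based efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segers, van den Akker and Werker (2014) showed that, in Gaussian copula models with unknown margins and structured correlation matrices, a one-step update of a rank-based pilot estimator is semiparametrically efficient. We give a short, self-contained proof under the same assumptions. Its only analytic estimate is a mean-square bound for normal scores, obtained from four moments of the gamma distribution. The bound is used twice. Together with the invariance of ranks, it identifies the efficient score. Together with Slutsky's lemma, it yields the expansion of the estimator. No score operator, contiguity argument or empirical process theory is needed, and the pilot need not be discretized.

## 1. Introduction

Let $R(\theta)$, $\theta\in\Theta\subset\mathbb R^k$, be a family of positive definite $p\times p$ correlation matrices, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For a vector $F=(F_1,\dots,F_p)$ of absolutely continuous distribution functions, write $\mathrm P_{\theta,F}$ for the law of

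$$
\mathbf X=\bigl(F_1^{-1}(\Phi(Z_1)),\dots,F_p^{-1}(\Phi(Z_p))\bigr)',\qquad \mathbf Z\sim N_p(0,R(\theta)). \tag{1.1}
$$

These laws form the semiparametric Gaussian copula model $\mathcal P$. We wish to estimate $\theta$ from independent copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$ when $F$ is unknown.

For the unrestricted bivariate model, Klaassen and Wellner (1997) solved a pair of Sturm–Liouville equations and proved that the normal scores rank correlation is efficient. For structured models, Hoff, Niu and Wellner (2014) showed that normal margins with unknown variances are least favorable. Segers, van den Akker and Werker (2014), henceforth SAW, then constructed a rank-based estimator that attains the bound. This main result, their Theorem 3.2, is the one we reprove.

The proof in SAW has two stages. The first finds the efficient score by analyzing a score operator on $(\mathrm L_2^0[0,1])^p$. The second discretizes the pilot and verifies two expansions along local parameter sequences. One of these adapts a rank approximation of Hoff, Niu and Wellner (2014), which rests in turn on a limit theorem of de Wet and Venter (1972).

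The shortest route known to us in the later literature combines two results. Klaassen and Susyanto [(2015), Theorem 4.1] pass from an unrestricted to a restricted model by a one-step update without discretization. They take efficiency in the unrestricted model as given. Zhao [(2026), Propositions 3.2 and 3.4] gives a sharp expansion of the normal scores correlation matrix, using Gaussian concentration and a theorem of Bobkov and Ledoux (2019) on Gaussian empirical measures. Both papers quote the efficiency of the influence function from earlier work. This route therefore imports a fine result on order statistics and a separate efficiency theorem.

We need neither import. A direct moment calculation gives the expansion of the normal scores matrix *in mean square*. In that form, the expansion also settles the efficiency question. For every $n$, rank statistics are exactly uncorrelated with the scores generated by changing the margins, and zero correlation survives mean-square approximation. So these scores never have to be described.

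Several ingredients are borrowed. The regression argument in Proposition 2.3 is that of Hoff, Niu and Wellner [(2014), Theorem 3.1], in essentially the entrywise form of Zhao (2026). The normal scale submodel is due to Klaassen and Wellner (1997) and Hoff, Niu and Wellner (2014). The matrix geometry is that of SAW, and the final Slutsky argument follows Klaassen and Susyanto (2015). Logarithmic comparisons for quantile functions, as in Lemma 2.2, appear in Fresen (2011) and Dytso, Cardone and Poor [(2019), Appendix E]; see also Karamikabir and Arashi [(2026), Lemma A.1]. The general principle that invariance can replace tangent space projections is developed in Hallin and Werker (2003). Our contribution is to reduce both stages of the proof to one elementary estimate. No result of the papers just named is assumed.

Section 2 proves the estimate and derives the efficient score. Section 3 proves the theorem, and Section 4 concludes.

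## 2. Normal scores and efficient score

After fixing notation in Section 2.1, we expand the normal scores matrix in Section 2.2. Section 2.3 constructs a candidate for the efficient score by linear algebra, and Section 2.4 shows that it is the right one.

### 2.1. Assumptions and notation

The following is Assumption 2.1 of SAW. It is in force throughout.

**Assumption 2.1.** The set $\Theta$ is open. The map $\theta\mapsto R(\theta)$ is one-to-one and continuously differentiable. At every $\theta$, the inverse $S(\theta)=R^{-1}(\theta)$ exists and the partial derivatives $\dot R_1(\theta),\dots,\dot R_k(\theta)$ are linearly independent.

Fix $\mathrm P=\mathrm P_{\theta,F}$. We often omit the argument $\theta$. We write $\dot R[\alpha]=\sum_m\alpha_m\dot R_m$ for $\alpha\in\mathbb R^k$, and $\|Y\|=(\mathrm EY^2)^{1/2}$ for a random variable $Y$.

Let $r_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$, and put

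$$
Z_{ij}=\Phi^{-1}(F_j(X_{ij})),\qquad a_r=\Phi^{-1}\Bigl(\frac r{n+1}\Bigr),\qquad \hat Z_{ij}=a_{r_{ij}}.
$$

The vectors $\mathbf Z_i$ are independent $N_p(0,R)$ and almost surely have the same ranks as the $\mathbf X_i$. In particular, the law of the ranks does not depend on $F$.

A family of densities $f_\eta$ has *score* $s$ at $\eta=0$ if

$$
\eta^{-1}\bigl(\sqrt{f_\eta}-\sqrt{f_0}\bigr)\to\tfrac12s\sqrt{f_0}\quad\text{in }\mathrm L_2(\mathbb R^p),\qquad \eta\to0. \tag{2.1}
$$

For a symmetric matrix $A$, let $q_A=\frac12\{\mathbf Z'A\mathbf Z-\operatorname{tr}(AR)\}$. We use two textbook facts about normal laws.

- **(N1)** $\mathrm E[q_Aq_B]=\frac12\operatorname{tr}(ARBR)$. This is an inner product on symmetric matrices, denoted by $\langle A,B\rangle$.
- **(N2)** If $\eta\mapsto\Sigma_\eta$ is a continuously differentiable curve of positive definite matrices with $\Sigma_0=R$, then $N_p(0,\Sigma_\eta)$ has score $q_{S\dot\Sigma_0S}$ [apply van der Vaart (2000), Lemma 7.6].

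### 2.2. Mean-square approximation

**Lemma 2.2.** *Let $Z_{(1)}<\dots<Z_{(n)}$ be the order statistics of a standard normal sample, and let $\Delta_n=\sum_{r=1}^n(Z_{(r)}-a_r)^2$. Then $\|\Delta_n\|=O(\log n)$.*

*Proof.* Let $\lambda(z)=\log\{\Phi(z)/\Phi(-z)\}$. Integrating $\varphi(|z|+t)\le\varphi(z)e^{-t^2/2}$ over $t>0$ gives $\Phi(-|z|)\le\sqrt{\pi/2}\,\varphi(z)$. Hence

$$
\frac{\mathrm d\lambda}{\mathrm dz}=\frac{\varphi(z)}{\Phi(z)\Phi(-z)}\ge\sqrt{2/\pi},
\qquad\text{so}\qquad
(Z_{(r)}-a_r)^2\le\frac\pi2\{\lambda(Z_{(r)})-\lambda(a_r)\}^2 .
$$

Put $\bar r=n+1-r$. Then $\lambda(a_r)=\log(r/\bar r)$ and $\Phi(Z_{(r)})\sim\operatorname{Beta}(r,\bar r)$. So $\lambda(Z_{(r)})-\lambda(a_r)$ is distributed as $\log W_r-\log\tilde W_{\bar r}$, for independent gamma variables with mean one and shapes $r$ and $\bar r$. By the triangle inequality,

$$
\|\Delta_n\|\le2\pi\sum_{r=1}^n\|\log^2W_r\|.
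$$

Every term is finite. For $r\ge3$, the moments of $W_r$ of orders $2,1,-1,-2$ are $\frac{r+1}r$, $1$, $\frac r{r-1}$, $\frac{r^2}{(r-1)(r-2)}$. Since $t^2\le e^t+e^{-t}-2$,

$$
\|\log^2W_r\|^2\le\mathrm E(W_r+W_r^{-1}-2)^2=\frac{3r+2}{r(r-1)(r-2)}.
$$

The $r$th term of the sum is therefore $O(1/r)$. $\square$

Define

$$
\hat R_n=\frac1n\sum_{i=1}^n\hat{\mathbf Z}_i\hat{\mathbf Z}_i',\qquad
\sigma_n^2=\frac1n\sum_{r=1}^na_r^2,\qquad
T_n=\sqrt n\,(\hat R_n-\sigma_n^2R),
$$

and let $\Psi(\mathbf z)$ be the symmetric matrix with entries $\Psi_{jl}(\mathbf z)=z_jz_l-\frac12R_{jl}(z_j^2+z_l^2)$. Note that $\mathrm E\Psi(\mathbf Z)=0$.

**Proposition 2.3.** *We have $\sigma_n\to1$ and, for all $j,l$,*

$$
\Bigl\|T_{n,jl}-\frac1{\sqrt n}\sum_{i=1}^n\Psi_{jl}(\mathbf Z_i)\Bigr\|=O\Bigl(\frac{\log n}{\sqrt n}\Bigr).
$$

*In particular, $T_n=O_P(1)$.*

*Proof.* The first claim follows from $|\sigma_n-(n^{-1}\sum_rZ_{(r)}^2)^{1/2}|\le(\Delta_n/n)^{1/2}$ and the law of large numbers.

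Since $\sum_i\hat Z_{ij}^2=n\sigma_n^2$ for every $j$, we have $T_n=n^{-1/2}\sum_i\Psi(\hat{\mathbf Z}_i)$. With $\mathbf d_i=\hat{\mathbf Z}_i-\mathbf Z_i$ and $\rho=R_{jl}$,

$$
\Psi_{jl}(\hat{\mathbf Z}_i)-\Psi_{jl}(\mathbf Z_i)
=d_{ij}(Z_{il}-\rho Z_{ij})+d_{il}(Z_{ij}-\rho Z_{il})+\Psi_{jl}(\mathbf d_i).
$$

Sum over $i$, noting that $\sum_id_{ij}^2$ is distributed as $\Delta_n$. The residuals $Z_{il}-\rho Z_{ij}$ are i.i.d. $N(0,1-\rho^2)$. They are independent of $(Z_{1j},\dots,Z_{nj})$, which determines the $d_{ij}$. So the first sum has second moment $(1-\rho^2)\mathrm E\Delta_n$, and by symmetry so does the second. For the third, use $|\Psi_{jl}(\mathbf d_i)|\le d_{ij}^2+d_{il}^2$. The total has norm at most $2\|\Delta_n\|^{1/2}+2\|\Delta_n\|$, and Lemma 2.2 applies. $\square$

### 2.3. A finite-dimensional projection

For $\mathbf b\in\mathbb R^p$, write $B=\operatorname{diag}(\mathbf b)$ and $D(\mathbf b)=SB+BS$. By (N1),

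$$
\langle A,D(\mathbf b)\rangle=\sum_{j=1}^pb_j(RA)_{jj},\qquad
\langle A,S\dot R_mS\rangle=\tfrac12\operatorname{tr}(A\dot R_m). \tag{2.2}
$$

The linear map

$$
(\alpha,\mathbf b)\mapsto S\dot R[\alpha]S+D(\mathbf b)=S\bigl(\dot R[\alpha]+BR+RB\bigr)S \tag{2.3}
$$

is injective. Indeed, the matrix in parentheses has diagonal $2\mathbf b$. If it vanishes, then $\mathbf b=0$, and then $\alpha=0$ by Assumption 2.1.

Let $A_m=S\dot R_mS+D(\mathbf g_m)$ be the residual of the orthogonal projection of $S\dot R_mS$ on the range of $D$. By (2.2), the normal equations read

$$
(I_p+R\circ S)\,\mathbf g_m=-(\dot R_m\circ S)\,\boldsymbol\iota_p, \tag{2.4}
$$

where $\circ$ is the entrywise product and $\boldsymbol\iota_p$ is the vector of ones. Set

$$
\ell^*_m(\mathbf z;\theta)=\tfrac12\mathbf z'A_m\mathbf z,\qquad I^*_{ml}(\theta)=\langle A_m,A_l\rangle,\qquad m,l=1,\dots,k. \tag{2.5}
$$

With $z_j=\Phi^{-1}(u_j)$, these are exactly formulas (2.18)–(2.20) of SAW. Since (2.3) is injective, the Gram matrices $I_p+R\circ S$ and $I^*$ are nonsingular. The linear map from symmetric matrices to $\mathbb R^k$ given by

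$$
K_\theta(M)=\tfrac12I^{*-1}(\theta)\bigl(\operatorname{tr}(A_m(\theta)M)\bigr)_{m=1}^k
$$

is thus well defined and continuous in $\theta$.

As $A_m$ is orthogonal to the range of $D$, (2.2) gives $(RA_m)_{jj}=0$ for all $j$, and $\frac12\operatorname{tr}(A_m\dot R_l)=I^*_{ml}$. Moreover, $\operatorname{tr}(A_m\Psi(\mathbf z))=\mathbf z'A_m\mathbf z-\sum_jz_j^2(RA_m)_{jj}$. Therefore, at every $\theta\in\Theta$,

$$
K_\theta(R)=0,\qquad K_\theta(\dot R[\alpha])=\alpha,\qquad
K_\theta(\Psi(\mathbf z))=K_\theta(\mathbf z\mathbf z')=I^{*-1}\ell^*(\mathbf z;\theta). \tag{2.6}
$$

### 2.4. Efficient score

A *path with direction* $\alpha\in\mathbb R^k$ is any family $\eta\mapsto\mathrm P_{\theta+\eta\alpha,F_\eta}$ in $\mathcal P$ that equals $\mathrm P$ at $\eta=0$ and has a score in the sense of (2.1). The nuisance tangent space $\mathcal T\subset\mathrm L_2(\mathrm P)$ is the closed linear span of the scores of all paths with direction $0$. Let $\dot\ell$ be the score vector for $\theta$ when the margins are held fixed. The efficient score is by definition $\dot\ell-\Pi(\dot\ell\mid\mathcal T)$, where $\Pi$ is coordinatewise orthogonal projection.

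**Proposition 2.4.** *Write $\ell^*=\ell^*(\mathbf Z;\theta)$.*

*(a) For all $\alpha$ and $\mathbf b$, some path with direction $\alpha$ has score $\alpha'\dot\ell+q_{D(\mathbf b)}$. Moreover, $\dot\ell_m=q_{S\dot R_mS}$.*

*(b) Every path with direction $\alpha$ and score $s$ satisfies $\mathrm E[\ell^*s]=I^*\alpha$.*

*(c) The efficient score is $\ell^*$, and its covariance matrix is $I^*$.*

*Proof.* (a) In (1.1), replace $R(\theta)$ by $\Sigma_\eta=e^{\eta B}R(\theta+\eta\alpha)e^{\eta B}$. The maps $F_j^{-1}\circ\Phi$ are strictly increasing, with left inverses $\Phi^{-1}\circ F_j$. So the new law has copula parameter $\theta+\eta\alpha$, and its density with respect to $\mathrm P$ is the likelihood ratio of $N_p(0,\Sigma_\eta)$ to $N_p(0,R)$, evaluated at $\mathbf Z$. In particular, its margins are absolutely continuous. They equal $F$ when $\mathbf b=0$. Since $\dot\Sigma_0=\dot R[\alpha]+BR+RB$, both claims follow from (N2) and (2.3).

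(b) Let $f_\eta$ be the densities along the path. Fix $n$, and let $V$ be a function of the ranks. It takes finitely many values, so it is bounded. By (2.1) and the product rule, $\xi_\eta=\prod_i\sqrt{f_\eta(\mathbf x_i)}$ has derivative $\frac12\xi_0\sum_is(\mathbf x_i)$ in $\mathrm L_2(\mathbb R^{np})$ at $\eta=0$. Hence

$$
\frac{\mathrm d}{\mathrm d\eta}\int V\xi_\eta^2\,\Big|_{\eta=0}=\mathrm E\Bigl[V\sum_{i=1}^ns(\mathbf X_i)\Bigr].
$$

The law of the ranks does not depend on the margins. The left-hand side is therefore the same for the path with margins fixed at $F$, whose score is $\alpha'\dot\ell$. Thus $w=s-\alpha'\dot\ell$ satisfies $\mathrm E[V\sum_iw(\mathbf X_i)]=0$.

Taking $V=1$ gives $\mathrm Ew=0$. Taking $V=T_{n,jl}$ then gives, for every $n$,

$$
\mathrm E[\Psi_{jl}(\mathbf Z)\,w(\mathbf X)]
=\mathrm E\Bigl[\Bigl(\frac1{\sqrt n}\sum_{i=1}^n\Psi_{jl}(\mathbf Z_i)-T_{n,jl}\Bigr)\frac1{\sqrt n}\sum_{i=1}^nw(\mathbf X_i)\Bigr].
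$$

The second factor has norm $\|w\|$, and the norm of the first tends to zero by Proposition 2.3. By the Cauchy–Schwarz inequality, the left-hand side is zero. Applying $K_\theta$ gives $\mathrm E[\ell^*w]=0$. Finally, $\ell_m^*=q_{A_m}$ because $\operatorname{tr}(A_mR)=0$. So $\mathrm E[\ell^*_m\dot\ell_l]=\langle A_m,S\dot R_lS\rangle=I^*_{ml}$, which proves (b).

(c) By (a), $\dot\ell_m-\ell^*_m=q_{D(-\mathbf g_m)}$ belongs to $\mathcal T$. By (b), $\ell^*_m$ is orthogonal to $\mathcal T$. The covariance matrix is given by (N1) and (2.5). $\square$

**Remark 2.5.** The proof of (c) applies to any closed subspace of $\mathcal T$ that contains the functions $q_{D(\mathbf b)}$. It is thus immaterial whether one admits all paths, as we do, or only those used by SAW. In their notation, $q_{D(\mathbf b)}$ is generated by $h_j(u_j)=b_j(z_j^2-1)$.

## 3. Efficiency of the one-step estimator

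As in SAW [equation (3.1)], an estimator $\hat\theta_n$ is *efficient* if, under every $\mathrm P_{\theta,F}\in\mathcal P$, it is asymptotically linear in the efficient influence function. By Proposition 2.4(c), this means that

$$
\sqrt n(\hat\theta_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^nI^{*-1}(\theta)\,\ell^*(\mathbf Z_i;\theta)+o_P(1). \tag{3.1}
$$

**Assumption 3.1.** The pilot estimator $\tilde\theta_n$ satisfies $\sqrt n(\tilde\theta_n-\theta)=O_P(1)$ under every $\mathrm P_{\theta,F}\in\mathcal P$.

The one-step estimator of SAW is

$$
\hat\theta_n^{\mathrm{OSE}}=\tilde\theta_n+\frac1n\sum_{i=1}^nI^{*-1}(\tilde\theta_n)\,\ell^*(\hat{\mathbf Z}_i;\tilde\theta_n). \tag{3.2}
$$

On the event $\tilde\theta_n\notin\Theta$, whose probability tends to zero, we omit the update.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, the estimator $\hat\theta_n^{\mathrm{OSE}}$ is efficient in $\mathcal P$. That is, (3.1) holds for all $\theta\in\Theta$ and all absolutely continuous $F_1,\dots,F_p$, and consequently*

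$$
\sqrt n(\hat\theta_n^{\mathrm{OSE}}-\theta)\xrightarrow{d}N_k\bigl(0,I^{*-1}(\theta)\bigr).
$$

*If the pilot is rank-based, so is $\hat\theta_n^{\mathrm{OSE}}$.*

*Proof.* Put $h_n=\sqrt n(\tilde\theta_n-\theta)$ and $\tilde K=K_{\tilde\theta_n}$. By (2.6) at $\tilde\theta_n$, the update in (3.2) equals $\tilde K(\hat R_n)$, and $\tilde K(R(\tilde\theta_n))=0$. Substituting $\hat R_n=n^{-1/2}T_n+\sigma_n^2R(\theta)$ gives the exact identity

$$
\sqrt n(\hat\theta_n^{\mathrm{OSE}}-\theta)
=\tilde K(T_n)+h_n-\sigma_n^2\,\tilde K\bigl(\sqrt n\{R(\tilde\theta_n)-R(\theta)\}\bigr).
$$

Here $h_n$ and $T_n$ are $O_P(1)$, $\sigma_n\to1$, and $\tilde K\to K_\theta$ in probability. By differentiability, $\sqrt n\{R(\tilde\theta_n)-R(\theta)\}=\dot R[h_n]+o_P(1)$. The right-hand side is therefore

$$
K_\theta(T_n)+h_n-K_\theta(\dot R[h_n])+o_P(1)=K_\theta(T_n)+o_P(1),
$$

by (2.6). Proposition 2.3 and the last identity in (2.6) now give (3.1), and the central limit theorem gives the limit law. The last assertion is clear from (3.2). $\square$

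**Remark 3.3.** (i) SAW use a rank-based, $\sqrt n$-consistent pilot rounded to the grid $n^{-1/2}\mathbb Z^k$. Rounding preserves both properties, so their Theorem 3.2 is a special case of the theorem above.

(ii) The usual optimality statements follow from (3.1). Along a path with direction $\alpha$, at $\eta=n^{-1/2}$, Le Cam's third lemma shifts the limit law by $I^{*-1}\mathrm E[\ell^*s]=\alpha$. So the estimator is regular along every path. The scores in Proposition 2.4(a) form a linear space containing the components of $\ell^*$. By the convolution theorem [van der Vaart (2000), Theorem 25.20], the limit law of any regular estimator is then $N_k(0,I^{*-1})$ convolved with a probability measure.

## 4. Conclusion and extensions

The efficiency theorem of SAW follows from Lemma 2.2, a finite-dimensional projection and the invariance of ranks. Their explicit description of the whole tangent space, and their criteria for adaptivity and for efficiency of the pseudo-likelihood estimator, are separate results. We have neither used nor reproved them.

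The argument needs only $\|\Delta_n\|=o(\sqrt n)$. Theorem 3.2 therefore remains true if the $a_r$ are replaced by deterministic scores $\tilde a_r$ with $\sum_r(\tilde a_r-a_r)^2=o(\sqrt n)$. The expected order statistics $\tilde a_r=\mathrm EZ_{(r)}$ qualify, since Jensen's inequality bounds this sum by $\mathrm E\Delta_n$.
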